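\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title{A Graph Criterion for the Flatness of Generic Structured Control-Affine Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which interconnection graphs make a control-affine system with two inputs flat. The graph prescribes the states and inputs that may occur in each equation, every state being allowed in its own equation. The drift and input coefficients are otherwise generic smooth functions. For such systems, in any state dimension, we prove that four properties are equivalent: local flatness, with no bound on the order of the input derivatives in the flat output; $x$-flatness; static feedback equivalence, at generic points, to the triangular form of Gst\"ottner, Kolar and Sch\"oberl; and the success of a coloring procedure with four rules. The procedure inspects only the graph.
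\end{abstract}

\section{Introduction}
Differential flatness, due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, is the property that the trajectories of a control system can be parameterized by a freely assignable output and finitely many of its time derivatives. Once such a flat output is known, planning and tracking problems have systematic solutions. Deciding whether one exists is hard, even for control-affine two-input systems
\begin{equation}\label{eq:sys}
\dot x=f(x)+g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=n.
\end{equation}
Verifiable necessary and sufficient conditions are known for driftless systems \cite{MR}, for linearizability by a dynamic extension of dimension one or two \cite{NR,GKS2}, and for flat outputs depending only on $x$ and $u$ when $n=4$ \cite{Pomet}. Negative answers are particularly difficult, since flat outputs with arbitrarily many input derivatives have to be excluded. The ruled manifold criterion \cite{Sluis,Rouchon} does this for many systems, but \eqref{eq:sys} satisfies it trivially. For the four-state systems which fail the test of \cite{Pomet}, lower bounds on the order of a possible parameterization are derived in \cite{AP}.

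Positive answers are often obtained from triangular forms, which are flat because of the way in which the variables are distributed over the equations. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS} proposed a triangular form for \eqref{eq:sys} that includes the Brunovsk\'y form, the chained form and the extended chained form of \cite{LNR}. They characterized when a given $x$-flat output is compatible with it. Every $x$-flat system \eqref{eq:sys} takes this form after suitable prolongations \cite{HGS}. A test for the form which does not presuppose a flat output was regarded as hardly tractable in \cite{GKS}, see also \cite{Thesis}.

This raises the question of which distributions of the variables lead to flatness, and whether the triangular form accounts for all of them. For controllability of linear systems, the analogous question is answered by Lin's theorem on structural controllability \cite{Lin}. For flatness, a combinatorial sufficient condition is given by Kaminski and Ollivier \cite{KO}, and consensus networks are studied from a graph-theoretic viewpoint in \cite{ZF}.

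In this paper we answer the question for systems \eqref{eq:sys} in which every state may occur in its own equation. We give a condition on the interconnection graph which is necessary and sufficient for a generic system with that graph to be flat. If it holds, the system is static feedback equivalent to the triangular form of \cite{GKS} at generic points. If it fails, the system has no flat output of any order on any open set. Genericity is essential here, since special choices of the coefficients can be flat although their graph fails the test.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:main} contains the graph criterion and the main theorem. Section~\ref{sec:necessary} states two necessary conditions for flatness on which the theorem rests. Examples follow in Section~\ref{sec:examples}, and the proofs are given in Sections~\ref{sec:proof} and~\ref{sec:proofprop}.

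\section{Notation and Flatness}\label{sec:notation}
All functions and vector fields are smooth. For \eqref{eq:sys} we put
\[
G=\Span{g_1,g_2},\quad \nu=[g_1,g_2],\quad G^1=G+\Span{\nu},
\]
and we write $\ad_hf=[h,f]$. The coordinate vector fields are $e_k=\partial_{x^k}$. For an index set $E$ we put $\R^E=\Span{e_k:k\in E}$, and $\supp h$ is the set of indices of the nonzero components of a vector $h$. The $l$-th time derivative of $\varphi$ is $\varphi_{[l]}$, and $\varphi_{[0,l]}=(\varphi,\ldots,\varphi_{[l]})$. Two systems are static feedback equivalent if a local state transformation and an invertible static feedback take one into the other.

\begin{definition}
The system \eqref{eq:sys} is \emph{flat} if, on some nonempty open set in the space of $x$, $u$ and sufficiently many derivatives of $u$, there is a pair of functions $y=(y^1,y^2)$ such that $x$ and $u$ are functions of $y_{[0,N]}$ for some $N$. It is \emph{$x$-flat} if $y$ can be chosen as a function of $x$.
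\end{definition}

The differentials of a flat output $y$ and of its time derivatives are linearly independent, see e.g.\ \cite{KSS}. Every function of $x,u,u_{[1]},\ldots$ of finite order can therefore be regarded locally as a function of finitely many independent variables $y^j_{[k]}$. We put $Y_k=\partial/\partial y^1_{[k]}$ for $k\ge0$ and $Y_{-1}=0$. These operators commute and satisfy
\begin{equation}\label{eq:shift}
Y_k\dot\varphi=\tfrac{\D}{\D t}(Y_k\varphi)+Y_{k-1}\varphi .
\end{equation}

\section{Graph Criterion and Triangular Form}\label{sec:main}
Let $\Gamma$ be a directed graph whose vertices are the inputs $u^1,u^2$ and the states $1,\ldots,n$. Edges end only at states, and the end of an edge is called a successor of its start. Let $N_i$ be the set of states, and $U_i\subset\{1,2\}$ the set of indices of the inputs, of which $i$ is a successor. We make two standing assumptions:
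\begin{itemize}
\item $i\in N_i$ for every state $i$.
\item There are two different states, one a successor of $u^1$ and the other a successor of $u^2$.
\end{itemize}
A \emph{system with graph $\Gamma$} is a system
\begin{equation}\label{eq:structured}
\dot x^i=f^i(x^{N_i})+\sum_{j\in U_i}g^i_j(x^{N_i})\,u^j,\quad i=1,\ldots,n,
\end{equation}
on a product $\mathcal X$ of open intervals, where $x^{N_i}=(x^k)_{k\in N_i}$. The first assumption makes this class invariant under reparameterizations of the individual states. The second allows $G$ to have rank two.

\begin{definition}
A point of $\mathcal X$ is \emph{free} if the values at this point of the functions $f^i$, $g^i_j$ in \eqref{eq:structured} and of all their partial derivatives with respect to $x^{N_i}$ are algebraically independent over $\mathbb Q$. The system is \emph{generic} if its free points are dense.
\end{definition}

Generic systems form a residual set in the $C^\infty$ topology. Indeed, fix a ball and a nonzero rational polynomial in the derivatives. The systems for which this polynomial does not vanish identically on the ball form an open dense set. Countably many balls and polynomials suffice, and Baire's theorem on $\mathcal X$ then gives a dense set of free points. An analytic system is generic as soon as it has one free point.

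The triangular form of \cite{GKS} reads
\begin{equation}\label{eq:trig}
\begin{aligned}
\dot z^l&=z^{l+1},&&1\le l<k_1,\\
\dot z^{k_1}&=v^1,\\
\dot z^l&=a^l+b^lv^1,&&k_1<l<n,\\
\dot z^n&=v^2,
\end{aligned}
\end{equation}
where $1\le k_1<n$, the functions $a^l,b^l$ depend only on $z^1,\ldots,z^{l+1}$, and $(\partial_{z^{l+1}}a^l,\partial_{z^{l+1}}b^l)\neq(0,0)$. It has the flat output $(z^1,z^{k_1+1})$. In \cite{GKS}, the equations preceding the first nonzero $b^l$ are additionally normalized to integrators. At generic points this is achieved by successively taking $a^l$ as the new coordinate $z^{l+1}$.

Our criterion is a coloring procedure on $\Gamma$. At the start, the inputs are black and the states are white. A black vertex is \emph{active} if it has a white successor. In each step, the first applicable rule of the following list is used.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
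\item An active vertex has exactly one white successor. Color this successor black.
\item There are two active vertices, and both have exactly the same two white successors. Color these successors black.
\item An active input has exactly two white successors, and no edge leads from this pair to another white vertex. Color the pair black.
\item There are two active vertices, and the set $T$ formed by the active states and the white successors of the active inputs has three elements. Moreover, the edges from $T$ to white vertices outside $T$, if there are any, all start at the same vertex or all end at the same vertex. Color $T$ black, and in the second case also the common end.
\end{enumerate}
There are never more than two active vertices, and the procedure stops after at most $n$ steps.

\begin{theorem}\label{thm:main}
Let $\Gamma$ satisfy the standing assumptions. For a generic system \eqref{eq:structured}, the following are equivalent.
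\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The system is flat.
\item The system is $x$-flat.
\item Around every point of an open dense subset of $\mathcal X$, the system is static feedback equivalent to the form \eqref{eq:trig}.
\item The coloring procedure ends with all states black.
\end{enumerate}
Whether (iv) holds does not depend on the choices made during the procedure.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We comment on the rules and on some special cases.
\begin{itemize}
\item Rule (R1) is the zero forcing rule known from linear networks \cite{MZC}. Rules (R1) and (R2) solve one or two equations for variables that occur in no other remaining equation, as in the block triangular systems of \cite{KO}.
\item Rules (R3) and (R4) exploit that the inputs enter affinely. They correspond to the linearization of single-input systems with two states and of two-input systems with three states, see \cite{CLM}. The main content of the theorem is that no further rule exists.
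\item The proof constructs a flat output. Each of its components is a state variable or a first integral introduced by (R3) or (R4).
\item Structured systems $\dot x=f(x,w^1,w^2)$ which are generic also in the inputs are covered by regarding $w^j$ as a state driven by $u^j$. For them, only (R1) and (R2) can occur.
\item If every equation contains all states and both inputs, a generic system is flat exactly when $n\le3$.
\end{itemize}

\section{Necessary Conditions for Flatness}\label{sec:necessary}
The two results of this section hold for all systems \eqref{eq:sys} with independent $g_1,g_2$, generic or not. They are proved in Section~\ref{sec:proofprop}. The first is a third-order form of the ruled manifold criterion \cite{Sluis,Rouchon}.

\begin{proposition}\label{prop:commuting}
Let \eqref{eq:sys} be flat, with $n\ge3$ and $[g_1,g_2]=0$. For every point of some nonempty open set there are linear combinations $h,\tilde h$ of $g_1,g_2$ with constant coefficients such that, at this point,
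\begin{gather}
[h,f]\notin G,\qquad \ad_h^2f+[\tilde h,f]\in G,\label{eq:ruled2}\\
\ad_h^3f+3[h,[\tilde h,f]]\in G+[G,f].\label{eq:ruled3}
\end{gather}
\end{proposition}

The second concerns non-involutive input distributions.

\begin{proposition}\label{prop:noninv}
Let \eqref{eq:sys} be flat, with $n\ge4$ and $\nu\notin G$ everywhere. On some nonempty open set there is a line field $L\subset G$ for which one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $[L,f]\subset G^1$ and $[L,\nu]\subset G^1$.
\item Let $h,\gamma,\bar f$ be any vector fields with $L=\Span{h}$, $G=\Span{h,\gamma}$ and $\bar f-f\in G$. Let a prime denote the Lie derivative along $h$. Then $h,\gamma,\gamma',\bar f'$ are independent, and modulo $h$
\begin{equation}\label{eq:frame}
\begin{aligned}
\gamma''&=A_0\gamma+A_1\gamma'+A_2\bar f',\\
\bar f''&=B_0\gamma+B_1\gamma'+B_2\bar f',
\end{aligned}
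\end{equation}
with functions that satisfy
\begin{equation}\label{eq:quadric}
\begin{aligned}
B_1'&=2B_0+\tfrac12(B_2+A_1)B_1,\\
B_2'&=A_1'-2A_0+\tfrac12(B_2^2-A_1^2).
\end{aligned}
\end{equation}
\end{enumerate}
\end{proposition}

Geometrically, the admissible velocities of the first integrals of $L$ form a surface that is ruled in two ways. This surface is a plane in case (a) and a quadric in case (b). What matters is that $L$ depends on the state only, whatever the order of the flat output.

\section{Examples}\label{sec:examples}
The induction motor model of \cite{Chiasson}, in the form used in \cite{GKS}, is
\begin{align*}
\dot\theta&=\omega,&\dot\rho&=n_p\omega+\eta MI_q/\psi_d,\\
\dot\omega&=\mu\psi_dI_q-\tau_L/J,&\dot I_d&=v_d,\\
\dot\psi_d&=-\eta\psi_d+\eta MI_d,&\dot I_q&=v_q.
\end{align*}
Consider its graph, with all loops added. Rule (R1) colors $I_d$, $I_q$ and $\psi_d$. The active vertices $\psi_d$ and $I_q$ then have the same white successors $\omega,\rho$, so (R2) applies. Finally (R1) colors $\theta$. Hence a generic system with this graph is flat, with the flat output $(\theta,\rho)$. Now allow the equation for $\omega$ to depend on $I_d$ as well. After $I_d$ and $I_q$ are colored, their white successors are $\{\psi_d,\omega\}$ and $\{\omega,\rho\}$, and no rule applies. With this one additional edge, a generic system is not flat.

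Next, let $n=4$ and let all equations depend on all states. If both inputs occur in the first three equations and none in the fourth, (R4) colors all states, and $x^4$ is a component of a flat output. If $u^1$ also occurs in the fourth equation, no rule applies.

Finally, consider the five-state system
\begin{gather*}
\dot x^1=u^1,\quad \dot x^2=x^3+x^4u^1,\quad \dot x^3=a+(b-x^5)u^1,\\
\dot x^4=x^5+cu^1,\quad \dot x^5=u^2,
\end{gather*}
where $a,b,c$ depend on $x^1,\ldots,x^4$. It is shown in \cite{GKS} that its flat output $(x^1,x^2)$ is not compatible with \eqref{eq:trig}. The procedure colors $x^5$ and stops. The flatness of this system thus depends on the particular form of its equations, and a generic perturbation within the same graph destroys it.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Clearly (iii) implies (ii), and (ii) implies (i). We show that a run of the procedure which colors all states implies (iii), and that a run which stops with a white state excludes (i). Since generic systems exist, this also proves the independence of the choices.

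\subsection{Reduced Systems}
Let $W$ be the set of white states at some stage. The equations of the white states contain only white states and active vertices. The \emph{reduced system} $\Sigma_W$ consists of these equations, an integrator $\dot x^w=v$ with a new input for each active state $w$, and as many decoupled integrators as are needed to have two inputs in total. Initially $\Sigma_W$ is the given system, and $\Sigma_\emptyset$ consists of two integrators. The points which are free for the coefficients of the white equations are dense. All pointwise statements below refer to such a point.

From now on $f,g_1,g_2$ are the vector fields of $\Sigma_W$. We call the index $j\in\{1,2\}$ an input, a state or idle, according to whether $g_j$ belongs to an active input, an active state or a decoupled integrator. The set $S_j=\supp g_j$ consists of the white successors of the input in the first case, and of a single non-white index otherwise. We put
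\begin{gather*}
E(h)=\{k\in W:N_k\cap\supp h\ne\emptyset\},\qquad E_j=E(g_j),\\
T=S_1\cup S_2,\qquad C=(S_1\cap E_2)\cup(S_2\cap E_1).
\end{gather*}
Since $k\in N_k$, every white element of $\supp h$ lies in $E(h)$.

\begin{lemma}\label{lem:free}
Let the vector $v_0$ and a basis of the subspace $\Pi$ have entries in a field $\FF\subset\R$. Let $t_k$, $k\in E$, be algebraically independent over $\FF$. If $v_0+\sum_{k\in E}t_ke_k\in\Pi$, then $\R^E\subset\Pi$.
\end{lemma}
\textit{Proof.} Apply the linear forms over $\FF$ which define $\Pi$, and compare the coefficients of the $t_k$.\hfill$\square$

We mostly use the lemma for $\ad_h^mf$ with $h\in G$. The derivatives of order $m$ of the drift enter this vector through
\[
\textstyle\sum_{k\in E(h)}(\partial_x^mf^k)(h,\ldots,h)\,e_k .
\]
Its coefficients are nonzero linear forms in disjoint groups of these derivatives. They are therefore algebraically independent over any field which contains the entries of $h$ and over which the derivatives of order $m$ are algebraically independent.

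Suppose that (R1) and (R2) do not apply. Then each active vertex has at least two white successors, and two active vertices together have at least three. It follows that
\begin{equation}\label{eq:noaxis}
e_k\notin G\quad\text{for all }k\in W.
\end{equation}
Indeed, after deleting row $k$ of the matrix $(g_1,g_2)$, both columns have nonempty support and at least two rows are nonzero. At a free point such a matrix has rank two. Furthermore, $\nu^k=g_1(g_2^k)-g_2(g_1^k)$ vanishes identically for $k\notin C$. For $k\in C$ it is a nonzero linear form in the first derivatives of $g_1^k,g_2^k$. By Lemma~\ref{lem:free} and \eqref{eq:noaxis},
\begin{equation}\label{eq:nu}
\nu\equiv0\ \text{ if }C=\emptyset,\qquad \nu\notin G\ \text{ if }C\ne\emptyset.
\end{equation}

\subsection{Sufficiency}
An \emph{elementary extension} of a control-affine system with state $z$ and inputs $v=(v^1,v^2)$ is a system with state $(z,s)$ and inputs $(\bar v^1,\bar v^2)$ obtained by setting
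\begin{equation}\label{eq:ext}
v=\alpha(z,s)+\beta(z,s)\bar v^1,\qquad \dot s=\bar v^2.
\end{equation}
Here $\det(\partial_s\alpha+\bar v^1\partial_s\beta,\ \beta)$ is required to be a nonzero polynomial in $\bar v^1$ at every $(z,s)$. This is a special Cartan prolongation, and the prolongation of one input is an example. The map $(z,s,\bar v^1)\mapsto(z,v)$ is a local diffeomorphism on an open dense set. There, the variables of either system are functions of those of the other and their time derivatives. So if the extension is flat, the original system is flat.

\begin{lemma}\label{lem:trig}
At generic points, an elementary extension of a system that is static feedback equivalent to \eqref{eq:trig} is again static feedback equivalent to a form \eqref{eq:trig}.
\end{lemma}
\textit{Proof.} A feedback between control-affine systems with independent input vector fields is affine, so it preserves the shape of \eqref{eq:ext}. We may thus start from \eqref{eq:trig} itself.

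Where $\beta^1\ne0$, we take $v^1$ as input in place of $\bar v^1$. The last equations become $\dot z^n=a(z,s)+b(z,s)v^1$ and $\dot s=\bar v^2$, with $(\partial_sa,\partial_sb)\ne(0,0)$, as required.

Where $\beta^1$ vanishes identically, we have $\partial_s\alpha^1\ne0$ and $\beta^2\ne0$. We append the state $\alpha^1$ to the first chain and use $\dot\alpha^1$ and $v^2$ as inputs. The right-hand sides $a^l+b^l\alpha^1$ are triangular and depend on $z^{l+1}$ at generic points.\hfill$\square$

\begin{lemma}\label{lem:step}
Let one step of the procedure lead from $W$ to $W'$. Near a free point, $\Sigma_W$ is obtained from $\Sigma_{W'}$ by static feedback equivalences and at most two elementary extensions.
\end{lemma}
\textit{Proof.} (R1) Let $i$ be the state that is colored. If $i$ is the only white successor of an input, a feedback turns its equation into an integrator, which gives $\Sigma_{W'}$. The other input, if active, remains active. This follows from the second standing assumption, since both inputs are active only at the start. Otherwise $i$ is the only white successor of a state $w$. Since $\partial_{x^w}f^i\ne0$, the system $\Sigma_W$ is an elementary extension of $\Sigma_{W'}$ with $s=x^w$.

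(R2) Let $i,k$ be colored. If both active vertices are inputs, a feedback turns the equations for $i,k$ into integrators. If they are an input $u^j$ and a state $w$, we have an elementary extension with $s=x^w$, $\alpha=(f^i,f^k)$ and $\beta=(g_j^i,g_j^k)$. If both are states, we replace them by the coordinates $f^i,f^k$ and obtain the prolongation of both inputs of $\Sigma_{W'}$. In each case the relevant $2\times2$ determinant is nonzero at a free point.

(R3) Let $S_1=E_1=\{i,k\}$. Since (R1) and (R2) do not apply, a second active vertex remains active. Replace $x^i,x^k$ by coordinates $\zeta,s$ with $g_1(\zeta)=0$ and $g_1(s)\neq0$, and make $\dot s$ an input. With $v$ denoting the input of $g_2$,
\[
\dot\zeta=f(\zeta)+g_2(\zeta)v,
\]
and the remaining equations contain neither $\zeta$ nor $s$. The vector $[g_1,f]$ lies in $\R^{\{i,k\}}$ and is not parallel to $g_1$ by Lemma~\ref{lem:free}. Hence $g_1(f(\zeta))\ne0$. So $\Sigma_W$ is an elementary extension of $\Sigma_{W'}$, in which $\zeta$ is the state of a decoupled integrator.

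(R4) First we check that $C\ne\emptyset$. For two inputs, $S_1$ and $S_2$ intersect because $|T|=3$. For an input $1$ and a state $w$, we have $|S_1|=2$. If $C$ were empty, $w$ would have two white successors outside $T$. All edges from $T$ to white vertices outside $T$ would then start at $w$, and (R3) would apply. Hence $G^1=\R^T$ by \eqref{eq:nu}.

In the first case of (R4), let $\varphi=x^t$, where $t$ is the common start of the edges, or any element of $T$ if there is no edge. In the second case, let $\varphi=f^o$, where $o$ is the common end. In both cases, the equations outside $T$ depend on the states in $T$ only through $\varphi$, and $\D\varphi$ does not annihilate $G$.

Choose a basis $h,\gamma$ of $G$ with $h(\varphi)=0$ and $\gamma(\varphi)=1$. Replace the states in $T$ by coordinates $\varphi,\zeta,s$ with $h(\zeta)=0$. After a feedback,
\[
\dot\varphi=\bar v^1,\qquad \dot\zeta=a+\gamma(\zeta)\bar v^1,\qquad \dot s=\bar v^2
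\]
for some function $a$. The vector $[h,\gamma]\in\R^T$ annihilates $\varphi$ and is not parallel to $h$. Therefore $h(\gamma(\zeta))=[h,\gamma](\zeta)\ne0$. So $\Sigma_W$ is an elementary extension of the system in which $\dot\varphi$ and $\dot\zeta$ are the inputs. In the first case that system is $\Sigma_{W'}$. In the second case $\dot x^o=\varphi$, and it is a prolongation of $\Sigma_{W'}$.\hfill$\square$

The system $\Sigma_\emptyset$ has the form \eqref{eq:trig}. If a run colors all states, Lemmas~\ref{lem:trig} and~\ref{lem:step} give (iii) by backward induction.

\subsection{Necessity}
Suppose that the system is flat and that a run stops with $W\ne\emptyset$. By Lemma~\ref{lem:step} and the density of the free points, $\Sigma_W$ is flat. We derive a contradiction. Let $\FF$ be the field generated over $\mathbb Q$ by the values of the $f^k$, and by the values and all derivatives of the $g^k_j$, at the free point under consideration.

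\medskip
\noindent\textit{Case 1: $C=\emptyset$.}
The fields $g_1,g_2$ commute and have disjoint supports, and $\Sigma_W$ has at least three states. We choose a free point at which Proposition~\ref{prop:commuting} applies. Let $V_j$ be the image of $\R^{E_j}$ modulo $G$, let $v_j\in V_j$ be the image of $[g_j,f]$, and put $\Pi=\Span{v_1,v_2}$.

If $j$ is a state, then $\dim V_j=|E_j|\ge2$. If $j$ is an input, then $\dim V_j=|E_j|-1\ge2$, because (R3) does not apply. By Lemma~\ref{lem:free}, the vectors $v_j$ with $j$ not idle are linearly independent. We claim that
\begin{equation}\label{eq:notin}
V_j\not\subset\Pi\quad\text{if $j$ is not idle.}
\end{equation}
Suppose, say, that $V_1\subset\Pi$. Then $V_1=\Pi$ has dimension two, so the index $2$ is not idle and $v_2\in V_1$. Lemma~\ref{lem:free} gives $V_2\subset V_1$, hence $V_2=V_1$. If both indices are states, (R2) applies. So let one of them, say $1$, be an input, and let $k\in S_1$. Then $e_k\in\R^{E_2}+G$. Since $S_1$ is disjoint from $E_2$ and $S_2$, the components in $S_1$ show that $e_k$ is parallel to $g_1$. This contradicts \eqref{eq:noaxis} and proves \eqref{eq:notin}.

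Idle fields commute with $f$, so we may omit them from $h$ and $\tilde h$. By \eqref{eq:ruled2}, $h$ is still nonzero. After relabeling and a scaling $(h,\tilde h)\mapsto(ch,c^2\tilde h)$, we have $h=g_1+\sigma g_2$, where $1$ is not idle and $\sigma=0$ if $2$ is idle.

Let $\FF_2$ be the field of real numbers which are algebraic over $\FF$ and the first and second derivatives of $f$. If $2$ is not idle, then $\ad_{g_2}^2f\notin G+[G,f]$ by \eqref{eq:notin} and Lemma~\ref{lem:free}. So \eqref{eq:ruled2} gives a nontrivial quadratic equation for $\sigma$. In either case $\sigma\in\FF_2$. By \eqref{eq:ruled2} and the independence of the $v_j$, the coefficients of $\tilde h$ also lie in $\FF_2$. The third derivatives of $f$ are algebraically independent over $\FF_2$, and $E(h)\supset E_1$. Thus \eqref{eq:ruled3} and Lemma~\ref{lem:free} yield $V_1\subset\Pi$, contrary to \eqref{eq:notin}.

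\medskip
In the remaining cases $C\ne\emptyset$. There are then two active vertices. Either both are inputs, or we can arrange that $1$ is an input and $g_2=e_w$ for a state $w$. We have $|T|\ge3$, and $\Sigma_W$ has at least four states, since otherwise (R4) would apply. By \eqref{eq:nu}, Proposition~\ref{prop:noninv} applies on an open set. We choose a free point in the domain of the line field $L=\Span{h}$.

\medskip
\noindent\textit{Case 2: Alternative (a) holds, and at the free point $h$ can be scaled to have entries in $\FF$.}
Lemma~\ref{lem:free} gives $\R^{E(h)}\subset G^1$, and $G^1$ has dimension three.

Let $g_2=e_w$. Then $|E(h)|\ge2$ and $e_w\in G^1$, so $|E(h)|=2$ and $G^1=\R^{E(h)\cup\{w\}}$. Hence $S_1=E(h)$. If $h^w\ne0$, then $E_2=S_1$ and (R2) applies. Otherwise $E_1=S_1$ and (R3) applies.

Let both active vertices be inputs. Then $\supp h\subset E(h)$, and $|\supp h|\ge2$ by \eqref{eq:noaxis}. If $|T|=3$, then $G^1=\R^T$ and $E(h)\subset T$. At most one vertex of $T$ then has white successors outside $T$, so (R4) applies. If $|T|\ge4$, then $G^1$ is not a coordinate subspace, and so $\supp h=E(h)=\{i,k\}$ for some $i,k$. The matrix $(g_1,g_2)$ without the rows $i,k$ has rank at most one and at least two nonzero rows. At a free point this forces one column to vanish. Hence $S_j=\{i,k\}$ for some $j$, and (R3) applies.

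\medskip
\noindent\textit{Case 3: Alternative (a) holds, and $h$ cannot be scaled in this way.}
The linear map on $G$ given by the bracket with $\nu$ modulo $G^1$ is defined over $\FF$. Its kernel contains a line that is not defined over $\FF$, so the map is zero. Thus $[g_1,\nu]$ and $[g_2,\nu]$ lie in $G^1$.

Let $|T|=3$, so that $G^1=\R^T$. Every white successor $o\notin T$ of a vertex in $T$ gives a nontrivial linear equation $h(f^o)=0$ for $h\in G$. So the direction of $h$ is defined over the field $\FF(\partial_xf^o)$. For two different $o$, these fields intersect in $\FF$. Hence there is at most one such $o$, and (R4) applies.

Let $|T|\ge4$. For $k\in S_2\cap E_1$, the second derivatives of $g_2^k$ enter $[g_1,\nu]$ only through $(\partial_x^2g^k_2)(g_1,g_1)e_k$, and they do not enter $G^1$. Lemma~\ref{lem:free} gives $e_k\in G^1$. The same holds for $k\in S_1\cap E_2$ by symmetry. Let $J$ consist of $C$ and the active state, if there is one. Then $\R^J\subset G^1$, and $|T|\geq4$ implies $1\le|J|\le2$.

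Each element of $T\setminus J$ is white and lies in exactly one of the sets $S_1\setminus E_2$ and $S_2\setminus E_1$. One of these sets contains two elements of $T\setminus J$. For $|J|=1$ this holds because $|T\setminus J|\ge3$. For $|J|=2$, the restrictions of $g_1,g_2$ to $T\setminus J$ are linearly dependent and have disjoint supports, so one of them is zero.

Let, say, $k,l\in S_2\setminus E_1$ be two such elements. The components $k,l$ of $g_1$, $\nu$ and $[g_1,f]$ vanish. Since $h$ is not parallel to $g_1$, the condition $[h,f]\in G^1$ makes $[g_2,f]$ parallel to $g_2$ in these two components. As $k,l\in E_2$, this contradicts Lemma~\ref{lem:free}.

\medskip
\noindent\textit{Case 4: Alternative (b) holds.}
Differentiating \eqref{eq:frame} gives, modulo $h$ and $\gamma$,
\begin{equation}\label{eq:third}
\bar f'''=(B_0+B_1')\gamma'+B_1\gamma''+B_2'\bar f'+B_2\bar f'',
\end{equation}
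where $B_1'$ and $B_2'$ are given by \eqref{eq:quadric}.

Suppose first that $g_2=e_w$ and $L=\Span{e_w}$ on an open set. Take $h=e_w$, $\gamma=g_1$ and $\bar f=f$. The right-hand side of \eqref{eq:third} is rational in the derivatives of $g_1$ and in those of $f$ up to order two. At a free point, Lemma~\ref{lem:free} gives $\R^{E_2}\subset G$, contrary to \eqref{eq:noaxis}.

Otherwise we can choose the free point so that $h^i\ne0$ for some white $i\in T$. We label the indices so that $i\in S_1$, and put
\begin{gather*}
h_0=g_1/g_1^i,\qquad \gamma=g_2-g_2^ih_0,\qquad \bar f=f-f^ih_0,\\
\xi=e_i-h_0,\qquad \chi=[\gamma,\bar f].
\end{gather*}
We scale $h$ so that $h=h_0+\lambda\gamma$, with an unknown function $\lambda$. Call a vector field \emph{tangential} if its component $i$ vanishes identically. The fields $\gamma,\bar f,\xi,\chi$ are tangential. So are their Lie derivatives along $h$, since $h^i=1$. Relations between them modulo $h$ are therefore equalities.

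We claim that $\gamma,\xi,\chi$ are independent. By \eqref{eq:noaxis}, it suffices to show that $\chi$ is not in the three-dimensional space $G+\Span{e_i}$. If it were, Lemma~\ref{lem:free}, applied to the first derivatives of the $f^k$ with $k\ne i$, would give $\R^{E(\gamma)}\subset G+\Span{e_i}$. For $g_2=e_w$ we have $\gamma=e_w$. It follows that $E_2=S_1$ has two elements, so (R2) applies. For two inputs, $\supp\gamma$ has at least two elements and does not contain $i$. Hence $T=\{i\}\cup\supp\gamma$ has three elements and contains $E(\gamma)$, so (R4) applies. This proves the claim.

It remains to eliminate $\lambda$. We replace all functions by their Taylor series at the free point and work in the field of fractions of the formal power series. Write $\partial=\partial_{x^i}$, and call the other partial derivatives tangential. Let $\KK$ be generated over $\mathbb Q$ by all coefficients of $\Sigma_W$ and all their derivatives, except for
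\begin{equation}\label{eq:pure}
f^i,\ \partial f^i,\ \partial^2f^i,\ \ldots
\end{equation}
The field $\KK$ is closed under all partial derivatives. The series \eqref{eq:pure} are algebraically independent over $\KK$, because the point is free and $i\in N_i$. Their tangential derivatives lie in $\KK$.

For $m\ge-1$, let $\LL_m$ be generated over $\KK$ by the $\partial^lf^i$ with $0\le l\le m+1$, and by the $\partial^l\lambda$ with $0\le l\le m$ together with all their tangential derivatives. Each $\LL_m$ is closed under tangential derivatives, and $\partial\LL_m\subset\LL_{m+1}$. We say that a vector field is over $\LL_m$ if its components lie in $\LL_m$. The Lie derivative along $h$ maps tangential fields over $\LL_m$ to tangential fields over $\LL_{m+1}$. We have
\begin{align}
\gamma'&=[h_0,\gamma]-\gamma(\lambda)\gamma,\label{eq:gp}\\
\bar f'&=(\partial f^i)\,\xi+\lambda\chi-\bar f(\lambda)\gamma+\kappa,\label{eq:fp}
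\end{align}
where $\gamma$, $[h_0,\gamma]$, $\xi$, $\chi$ and the remainder $\kappa$ are tangential fields over $\LL_{-1}$.

Thus $\gamma',\bar f'$ are over $\LL_0$, the fields $\gamma'',\bar f''$ are over $\LL_1$, and all $A_l,B_l$ lie in $\LL_1$. By \eqref{eq:gp}, $\gamma''$ is over $\LL_0$ up to a multiple of $\gamma$. Hence $A_1\in\LL_0$, and \eqref{eq:quadric} gives $B_1',B_2'\in\LL_1$. The right-hand side of \eqref{eq:third} is therefore over $\LL_1$. On the other hand, differentiating \eqref{eq:fp} twice gives
\[
\bar f'''=(\partial^3f^i)\,\xi+(\partial^2\lambda)\,\chi
\]
up to a multiple of $\gamma$ and a field over $\LL_1$. Since $\gamma,\xi,\chi$ are independent, both $\partial^3f^i$ and $\partial^2\lambda$ lie in $\LL_1$. So $\LL_2=\LL_1$, and $\LL_1$ is closed under $\partial$. In particular, it contains all the series \eqref{eq:pure}.

The K\"ahler differentials of $\LL_1$ over $\KK$ form a module over the ring $\LL_1[\partial_{x^k}:k\ne i]$ of tangential differential operators, with $\partial_{x^k}\D a=\D(\partial_{x^k}a)$, see \cite{Johnson}. This ring is left Noetherian \cite[Thm.~1.2.9]{McR}. The module is generated by the differentials of $\lambda,\partial\lambda,f^i,\partial f^i,\partial^2f^i$, so it is Noetherian as well. In characteristic zero, the algebraically independent elements \eqref{eq:pure} have linearly independent differentials. These are annihilated by the tangential derivatives. The spans of the first $m$ of them, $m=1,2,\ldots$, thus form a strictly increasing chain of submodules. This contradiction completes the proof.\hfill$\square$

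\section{Proof of Propositions \ref{prop:commuting} and \ref{prop:noninv}}\label{sec:proofprop}
As in \cite{Rouchon,AP}, we differentiate the system equations with respect to the highest derivatives of the flat output. We shrink the open set finitely many times, so that each function under consideration vanishes either identically or nowhere.

\subsection{Proof of Proposition \ref{prop:commuting}}
Choose coordinates $(z,s^1,s^2)$ with $g_j=\partial_{s^j}$, so that $\dot z=\varphi(z,s)$. After relabeling the components of $y$, there is a largest $r$ with $Y_rz\ne0$. By \eqref{eq:shift}, $Y_{r+1}\dot z=Y_rz\ne0$ and $Y_{r+1}^2\dot z=0$. With $\sigma_m=Y_{r+1}^ms$, the chain rule gives
\begin{gather*}
\varphi_s\sigma_1\ne0,\qquad \varphi_{ss}(\sigma_1,\sigma_1)+\varphi_s\sigma_2=0,\\
\varphi_{sss}(\sigma_1,\sigma_1,\sigma_1)+3\varphi_{ss}(\sigma_1,\sigma_2)+\varphi_s\sigma_3=0.
\end{gather*}
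These are \eqref{eq:ruled2} and \eqref{eq:ruled3}, with the values of $\sigma_1$ and $\sigma_2$ as the coefficients of $h$ and $\tilde h$.\hfill$\square$

The relation $Y_{r+1}\dot z\ne0$ also shows that a flat system has no autonomous subsystem $\dot z=\varphi(z)$.

\subsection{Proof of Proposition \ref{prop:noninv}}
\noindent\textit{Step 1: A compatibility condition.}
Put $F=f+u^1g_1+u^2g_2$. After relabeling, there is a largest $r\geq0$ with $Y_rx\ne0$. Applying $Y_k$ to $\dot x=F$ gives
\begin{equation}\label{eq:lin}
\tfrac{\D}{\D t}Y_kx+Y_{k-1}x=(\partial_xF)Y_kx+\textstyle\sum_jg_jY_ku^j.
\end{equation}
Hence $Y_ku=0$ for $k\ge r+2$. For $k=r+1$ we obtain, after permuting the inputs if necessary,
\[
Y_rx=\alpha h,\quad h=g_1+qg_2,\quad Y_{r+1}u=\alpha\,(1,q),
\]
with functions $\alpha\ne0$ and $q$ of $x$ and $Y_rx$. We call $q$ the \emph{slope}. Steps 2--4 show that it depends on $x$ only. Put
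\begin{gather*}
p=u^2-qu^1,\qquad \lambda=Y_rq/\alpha,\qquad \mu=Y_rp/\alpha,\\
m=(Y_ru^2-qY_ru^1)/\alpha=\mu+\lambda u^1.
\end{gather*}
The functions $x,\alpha,q,p,\lambda,\mu$ are annihilated by all $Y_k$ with $k>r$.

In Steps 1 and 2, Lie brackets are taken with respect to $x$, with all scalar coefficients such as $q$ and $u$ held constant. Then $[h,F]=[h,f]+p\nu$ and $[g_2,F]=[g_2,f]-u^1\nu$. In particular, $[h,F]$ and $[h,[h,F]]$ depend only on $(x,q,p)$. For $k=r$, \eqref{eq:lin} yields
\[
Y_{r-1}x=\alpha P,\qquad P=[h,F]+\beta h+(m-\dot q)g_2,
\]
with some function $\beta$. Modulo $G+\Span{[h,F]}$, the chain rule gives
\begin{align*}
Y_r(\alpha P)&=\alpha^2\big((\partial_xP)h+\lambda[g_2,F]+m\nu\big),\\
Y_{r-1}(\alpha h)&=\alpha^2(\partial_xh)P,
\end{align*}
where the Jacobians are also taken with constant coefficients. The left-hand sides agree because $Y_r$ and $Y_{r-1}$ commute. Since $[h,P]=[h,[h,F]]+(m-\dot q)\nu$, we obtain
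\begin{multline}\label{eq:compat}
[h,[h,F]]+\lambda[g_2,F]+(2m-\dot q)\nu\\
\in G+\Span{[h,F]}.
\end{multline}

\noindent\textit{Step 2: A scalar equation.}
Assume that $q$ is not a function of $x$ only. Then, for fixed $x$, it ranges over an interval.

We first show that $\nu\notin G+\Span{[h,F]}$. Otherwise $[h,F]$ is a nonzero multiple of $\nu$ modulo $G$. So $[h,f]\in G^1$ for an interval of slopes, and $[G,f]\subset G^1$. Then \eqref{eq:compat} gives $[h,[h,F]]\in G^1$, and hence $[h,\nu]\in G^1$. Varying the slope again shows that $G^1$ is involutive. By the Jacobi identity it is invariant under $f$. As $n\ge4$, its first integrals form an autonomous subsystem, which is impossible.

There is thus a covector, depending smoothly on $(x,q,p)$, which annihilates $G$ and $[h,F]$ and takes the value $1$ on $\nu$. Applying it to \eqref{eq:compat} gives
\begin{equation}\label{eq:scalar}
\lambda\sigma=2m-\dot q+\varepsilon,\qquad \sigma=u^1-c,
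\end{equation}
where $c$ and $\varepsilon$ are functions of $(x,q,p)$. Since $Y_{r+1}\sigma=\alpha$, we may assume $\sigma\ne0$.

Let $j\ge0$ be the highest order of the input derivatives in $q$, and let $\mathcal A$ be the ring of functions of $(x,u_{[0,j]})$. Then $q,p,\sigma,\varepsilon\in\mathcal A$, whereas $\dot q$ depends on $u_{[j+1]}$.

\medskip
\noindent\textit{Step 3: The order $j$ is zero.}
Suppose that $j\ge1$. Let $\varphi$ be a function of $(x,u_{[0,l]})$ with $1\le l\le j$, possibly with $q$ as an additional argument. Put $\delta_l=\partial_{u^1_{[l]}}+q\,\partial_{u^2_{[l]}}$, where the additional argument is not differentiated. By \eqref{eq:shift},
\[
Y_{r+l+1}u_{[l]}=\alpha(1,q),\quad Y_{r+l}u_{[l]}=Y_ru+l\tfrac{\D}{\D t}\big(\alpha(1,q)\big).
\]
Hence $Y_{r+l+1}\varphi=\alpha\,\delta_l\varphi$, and if this vanishes, then
\begin{equation}\label{eq:second}
Y_{r+l}\varphi=\alpha\big((m+l\dot q)\,\partial_{u^2_{[l]}}\varphi+\delta_{l-1}\varphi\big).
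\end{equation}
Take first $\varphi=q(x,u_{[0,j]})$ and $l=j$. We find $\delta_jq=0$, so $\partial_{u^2_{[j]}}q\ne0$, and \eqref{eq:second} gives
\[
\Phi:=m+j\dot q\in\mathcal A .
\]
The function $\Phi$ is annihilated by all $Y_k$ with $k\ge r+2$. In particular $\delta_j\Phi=0$, so $\Phi$ is a function of the independent variables $(x,u_{[0,j-1]},q)$. Let $l\le j-1$ be the highest order of the input derivatives in this representation. If $l\ge2$, then \eqref{eq:second} gives $m+l\dot q\in\mathcal A$, and thus $\dot q\in\mathcal A$, which is false. If $l=1$, then $\delta_1\Phi=0$. Therefore
\[
\Phi=\Psi(x,q,p,u^1,\zeta),\qquad \zeta=\dot u^2-q\dot u^1,
\]
where the argument $\zeta$ is absent for $j=1$.

The derivation $Z=\alpha^{-1}Y_{r+1}$ annihilates $x,q,p,\lambda,\mu$, and
\begin{gather*}
Zu^1=Z\sigma=1,\qquad Zm=Z\dot q=\lambda,\\
Z\Phi=(j+1)\lambda,\qquad Z\zeta=m+\dot q=\Phi-(j-1)\dot q.
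\end{gather*}
Applying $Z$ to $\Phi=\Psi$, and rewriting \eqref{eq:scalar}, we obtain
\begin{align}
(j+1)\lambda&=\Psi_{u^1}+\Psi_\zeta\,\big(\Phi-(j-1)\dot q\big),\notag\\
\lambda\sigma&=2\Phi+\varepsilon-(2j+1)\dot q.\label{eq:lambda}
\end{align}
Eliminating $\lambda$ and comparing the coefficients of $\dot q$ gives
\[
(j-1)\,\sigma\Psi_\zeta=(j+1)(2j+1).
\]
This is impossible for $j=1$. For $j\ge2$, put $M=(j+1)(2j+1)/(j-1)$. Then $\sigma\Phi-M\zeta$ is a function of $(x,q,p,u^1)$, and so is
\[
Z^2(\sigma\Phi-M\zeta)=2(j+1-M)\lambda .
\]
Since $M\ne j+1$, we get $\lambda\in\mathcal A$. This contradicts \eqref{eq:lambda}.

\medskip
\noindent\textit{Step 4: The order $j=0$ is impossible as well.}
Now $q$ and $p$ are functions of $(x,u)$ which are annihilated by $\partial_{u^1}+q\partial_{u^2}$. Hence $\partial_{u^2}q\neq0$ and $p=p(x,q)$. The system
\begin{equation}\label{eq:plus}
\dot x=f+p(x,q)g_2+u^1(g_1+qg_2),\qquad \dot q=v
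\end{equation}
has the state $(x,q)$ and the inputs $(u^1,v)$. Since $(x,q,u^1)$ and $(x,u)$ determine each other locally, it has the same flat output $y$. It is control-affine, its input distribution is non-involutive, and it has the same integer $r$. Its slope is $\lambda$, because $Y_r(x,q)=\alpha\,(h,\lambda)$.

Equation \eqref{eq:scalar} reads
\[
\dot q=2\mu+\lambda(u^1+c)+\varepsilon,\qquad \mu=(\partial_xp)h+\lambda\,\partial_qp.
\]
If $\lambda$ were a function of $(x,q)$, then $\dot q$ would belong to $\mathcal A$. So the slope of \eqref{eq:plus} is again not a function of the state, and Steps 1--4 can be applied to \eqref{eq:plus}.

Each repetition adds one independent state, which is a function of the previous states and their derivatives along $Y_r$. If $x$ depends only on $y_{[0,N]}$, then so do all these states. Their number cannot exceed $2(N+1)$, which is a contradiction. Thus $q=q(x)$, and $L=\Span{g_1+qg_2}$ is a line field on the state space.

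\medskip
\noindent\textit{Step 5: The second ruling.}
Choose any $h,\gamma,\bar f$ as in (b). After a feedback, $\dot x=\bar f+vh+\tau\gamma$ with inputs $v,\tau$. Take coordinates $(z,s)$ with $h=\partial_s$. Then $\dot z$ is the vector $\psi=\bar f+\tau\gamma$ modulo $h$. We have $Y_kz=0$ for $k\ge r$, so $Y_r^2\dot z=0$ by \eqref{eq:shift}.

Along an integral curve of $Y_r$, the value of $z$ is constant and $Y_rs\ne0$. We can therefore regard $\tau$ as a function of $s$ on this curve. The relation $Y_r^2\dot z=0$ then gives $\psi''=\varrho\psi'$ for some function $\varrho$. That is, modulo $h$,
\begin{equation}\label{eq:line}
\bar f''+\tau\gamma''+2\tau'\gamma'+\tau''\gamma=\varrho\,(\bar f'+\tau\gamma'+\tau'\gamma).
\end{equation}
Such a curve passes through every $(x,\tau)$ in an open set. Varying $\tau$ shows that both $\gamma''$ and $\bar f''$ lie in $\Span{h,\gamma,\gamma',\bar f'}=G^1+[L,f]$. If $[L,f]\subset G^1$, this gives (a).

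Otherwise $h,\gamma,\gamma',\bar f'$ are independent and \eqref{eq:frame} holds. Comparing coefficients in \eqref{eq:line} gives $\varrho=B_2+\tau A_2$ and
\begin{align}
2\tau'&=A_2\tau^2+(B_2-A_1)\tau-B_1,\label{eq:riccati}\\
\tau''&=(B_2+\tau A_2)\tau'-B_0-\tau A_0.\notag
\end{align}
We differentiate the first equation and eliminate $\tau''$ to obtain
\[
A_2'\tau^2+(B_2'-A_1'+2A_0)\tau-B_1'+2B_0=(B_2+A_1)\tau'.
\]
After substituting \eqref{eq:riccati}, this is a polynomial identity in $\tau$. Its coefficients of degree zero and one give \eqref{eq:quadric}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' \emph{Int. J. Control}, vol. 61, pp. 1327--1361, 1995.
\bibitem{MR} P. Martin and P. Rouchon, ``Feedback linearization and driftless systems,'' \emph{Math. Control Signals Systems}, vol. 7, pp. 235--254, 1994.
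\bibitem{NR} F. Nicolau and W. Respondek, ``Flatness of multi-input control-affine systems linearizable via one-fold prolongation,'' \emph{SIAM J. Control Optim.}, vol. 55, 2017.
\bibitem{GKS2} C. Gst\"ottner, B. Kolar, and M. Sch\"oberl, ``Necessary and sufficient conditions for the linearizability of two-input systems by a two-dimensional endogenous dynamic feedback,'' arXiv:2106.14722.
\bibitem{Pomet} J.-B. Pomet, ``On dynamic feedback linearization of four-dimensional affine control systems with two inputs,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 2, pp. 151--230, 1997.
\bibitem{Sluis} W. M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol. 21, pp. 277--283, 1993.
\bibitem{Rouchon} P. Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Systems Estim. Control}, vol. 4, 1994.
\bibitem{AP} D. Avanessoff and J.-B. Pomet, ``Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 13, pp. 237--264, 2007.
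\bibitem{GKS} C. Gst\"ottner, B. Kolar, and M. Sch\"oberl, ``A triangular normal form for $x$-flat control-affine two-input systems,'' arXiv:2403.15592.
\bibitem{LNR} S. Li, F. Nicolau, and W. Respondek, ``Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness,'' arXiv:1411.6282.
\bibitem{HGS} G. Hartl, C. Gst\"ottner, and M. Sch\"oberl, ``On triangular forms for $x$-flat control-affine systems with two inputs,'' arXiv:2505.15562.
\bibitem{Thesis} \emph{Structural Properties and Control of Flat Systems: Quasi-Static Feedback Linearization and Triangular Forms}, Sec.~7.6, arXiv:2612.43368.
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol. 19, pp. 201--208, 1974.
\bibitem{KO} Y. J. Kaminski and F. Ollivier, ``Flat singularities of chained systems, illustrated with an aircraft model,'' \emph{Comput. Appl. Math.}, vol. 43, 2024.
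\bibitem{ZF} D. Zelazo and T. Faulwasser, ``Differential flatness of nonlinear consensus networks: a graph-theoretic perspective,'' arXiv:2611.12562.
\bibitem{KSS} B. Kolar, M. Sch\"oberl, and K. Schlacher, ``Properties of flat systems with regard to the parameterization of the system variables by the flat output,'' \emph{IFAC-PapersOnLine}, vol. 49, no. 18, 2016.
\bibitem{MZC} N. Monshizadeh, S. Zhang, and M. K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Automat. Control}, vol. 59, pp. 2562--2567, 2014.
\bibitem{CLM} B. Charlet, J. L\'evine, and R. Marino, ``On dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol. 13, pp. 143--151, 1989.
\bibitem{Chiasson} J. Chiasson, ``A new approach to dynamic feedback linearization control of an induction motor,'' \emph{IEEE Trans. Automat. Control}, vol. 43, pp. 391--397, 1998.
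\bibitem{Johnson} J. Johnson, ``K\"ahler differentials and differential algebra,'' \emph{Ann. of Math.}, vol. 89, pp. 92--98, 1969.
\bibitem{McR} J. C. McConnell and J. C. Robson, \emph{Noncommutative Noetherian Rings}. American Mathematical Society, 2001.
\end{thebibliography}

\end{document}
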